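# Compressed Dictionary Learning Below the Support Recovery Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the training signals can be compressed in the Iterative compressed-Thresholding and K-Means (IcTKM) algorithm of Schnass and Teixeira. For $K$ atoms and sparsity level $S$, their guarantee needs an embedding dimension $m$ of order $S\log^4S\log^3K$, which lets compressed thresholding find the support of nearly every signal. We show that the algorithm tolerates supports that are almost entirely wrong. Let $p$ be the fraction of the support that is found. One iteration, started from a well-behaved dictionary near the generating one, recovers it if $p\gg\sqrt{S/K}$. On the Dirac–DCT dictionary it moves to a constant distance if $p\ll\sqrt{S/K}$. For super-polylogarithmic $S\le K^{1/3}$ this gives sharp thresholds. Without noise they are $m=(3-2\sqrt2)S\log(K/S)$ for equally sized coefficients, $m=S$ for Gaussian coefficients and $m=(6+4\sqrt2)S/\log(K/S)$ for Laplace coefficients. Noise multiplies each by exactly $1+1/\mathrm{SNR}$.

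## 1 Introduction

Many signal classes in $\mathbb R^d$ are described well by combining a few vectors from a fixed collection $\Phi=(\phi_1,\dots,\phi_K)$. The collection is called a *dictionary*, its unit vectors are *atoms*, and the number $S$ of atoms per signal is the *sparsity level*. *Dictionary learning* asks for $\Phi$ given only $N$ such signals. The most common algorithms alternate between guessing which atoms each signal uses and updating every atom from the signals assigned to it.

In high dimensions the first step is the expensive one, and random projections can shorten it [11, 15]. The IcTKM algorithm of Schnass and Teixeira [15] selects the $S$ atoms most correlated with a signal after a fast Johnson–Lindenstrauss embedding into $\mathbb R^m$. It then updates the atoms from the uncompressed signals, as in the ITKrM algorithm [14]. It is shown in [15] to converge locally with $m$ of order $S\log^4S\log^3K$.

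That proof, like the local analyses in [3, 12, 14], rests on the first step being correct for most signals. Such an argument faces the limits of compressed sensing. For Gaussian measurements at a fixed signal-to-noise ratio (SNR), every decoder needs order $S\log(K/S)$ measurements to find even a fixed fraction of the support [13]; see [7] for thresholding. Two works go further in handling wrong selections, both without compression. Pali and Schnass [9] charge each thresholding error only to the atoms it affects. Christie et al. [5] show, for orthonormal dictionaries and binary coefficients, that averaging amplifies a small initial preference for one atom. We know of no earlier result that locates the embedding dimension at which IcTKM stops working.

**Main Contribution.** We show that IcTKM obeys a square-root law. A random guess finds a fraction $S/K$ of the support, and a perfect decoder finds all of it. The algorithm needs the geometric mean $\sqrt{S/K}$. We prove sufficiency for all incoherent dictionaries of bounded operator norm. We prove necessity for the Dirac–DCT dictionary used in the experiments of [15]. Both results concern the algorithm and the fast cosine embedding of [15] without modification. They yield the following critical dimensions.

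| Non-zero coefficients | Critical embedding dimension $m^*$ |
|---|---|
| equal size, random signs | $(3-2\sqrt2)\,(1+\mathrm{SNR}^{-1})\,S\log(K/S)$ |
| Gaussian | $(1+\mathrm{SNR}^{-1})\,S$ |
| Laplace | $(6+4\sqrt2)\,(1+\mathrm{SNR}^{-1})\,S/\log(K/S)$ |

The first row is the model of the main theorem of [15]. It is the hardest case, and even there $m^*$ is more than eleven times smaller than the dimension at which thresholding starts to find a fixed fraction of the support. In the other two rows the $S\log(K/S)$ barrier disappears. In the last, the embedding has fewer rows than the signal has non-zero coefficients.

**Outline.** Section 2 fixes the notation and the signal model. Section 3 states the recovery theorem and the lower bound, and Section 4 derives the table from them. Section 5 discusses what remains open. The proofs are in the appendices.

## 2 Notation and Signal Model

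We write $\|\cdot\|$ for the Euclidean and operator norms, $\Psi_I$ for the columns of $\Psi$ indexed by $I$, and $P(\Psi_I)$ for the orthogonal projection onto their span. The coherence of $\Phi$ is $\mu=\max_{j\ne k}|\langle\phi_j,\phi_k\rangle|$. As in [15], we use
$$\operatorname{dist}(\Psi,\Phi)=\max_k\min_j\|\phi_k\pm\psi_j\|.$$

All statements are for $K\to\infty$, and $c,C>0$ denote constants.

- We write $u\lesssim v$ if $u\le v\log^CK$ for some $C$.
- A quantity is *negligible* if it is smaller in modulus than every power of $1/\log K$. The letter $\vartheta$ denotes such a quantity and may change from line to line. We write $u\ll v$ if $u/v$ is negligible.
- An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $K^{-\omega(1)}$.

These bounds are always uniform over indices, supports and unit test vectors.

The training signals are independent copies of
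$$y=wz,\qquad z=\frac1{\sqrt S}\sum_{j\in J}\xi_j\phi_j+\rho g,\qquad w=(1+\rho^2\|g\|^2)^{-1/2}.\tag{1}$$
Here $J$ is a uniformly random set of $S$ indices and $g$ is a standard Gaussian vector. The $\xi_j$ are copies of a fixed symmetric variable $\xi$ of variance one, and all of these are independent. For $\xi=\pm1$ this is the model of the main theorem of [15]. We set
$$q=S/K,\qquad \nu=d\rho^2=1/\mathrm{SNR},\qquad a=\sqrt{\frac{m}{(1+\nu)S}}.$$

Throughout, for a fixed constant $B$, we assume
$$\begin{gathered}\|\Phi\|^2\le B,\qquad \mu\ll1,\qquad d\le K^B,\qquad 0\le\nu\le B,\\ \mathbb P(|\xi|>u)\le Be^{-u^{1/B}},\qquad 1\ll S\le K^{1/3},\qquad 1\ll m\lesssim S.\end{gathered}\tag{2}$$
Since $K=\|\Phi\|_F^2\le Bd$, we have $\rho^2=O(1/K)$. It also follows that $w=w_0+\vartheta$ w.o.p., where $w_0=(1+\nu)^{-1/2}$.

## 3 The Limits of Compression in IcTKM

### 3.1 The Algorithm

The embedding is $\Gamma=\sqrt{d/m}\,Q_\Omega\Pi$. The matrix $\Pi$ is diagonal with independent random signs. The matrix $Q_\Omega$ consists of $m$ rows, drawn uniformly without replacement, of the orthogonal cosine matrix
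$$Q_{0n}=d^{-1/2},\qquad Q_{in}=\sqrt{2/d}\,\cos\big(\pi i(n+\tfrac12)/d\big),\qquad 1\le i<d,\quad 0\le n<d.$$

One iteration with input $\Psi$ draws one $\Gamma$ for the whole batch. For each signal $y$ it finds the set $I$ of the $S$ indices with the largest $|\langle\Gamma\psi_k,\Gamma y\rangle|$, breaking ties by a fixed rule. It then computes
$$\bar\psi_k=\frac1N\sum_{n=1}^NR_k(y_n),\qquad R_k(y)=1_{k\in I}\operatorname{sign}\langle\psi_k,y\rangle\,\big[y-P(\Psi_I)y+P(\psi_k)y\big].\tag{3}$$
The output $\hat\Psi$ has atoms $\hat\psi_k=\bar\psi_k/\|\bar\psi_k\|$, with any unit vector used if $\bar\psi_k=0$.

This is IcTKM, and we call (3) the update by *residual means*. We also treat the cheaper update by *signal means* from [14], in which the square bracket is replaced by $y$.

An input $\Psi$ is *admissible* if $\max_k\|\psi_k-\phi_k\|\ll1$. This includes the radius $O(1/\sqrt S)$ of [15]. For residual means we also require, in the spirit of [9, 12], that it be well behaved:
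$$\|\Psi\|^2\le B,\qquad \|\Psi_Iv\|^2\ge\tfrac12\|v\|^2\quad\text{for all }v\text{ and all }|I|=S.\tag{4}$$
The second condition holds, for instance, if $\Psi$ has coherence at most $1/(2S)$.

### 3.2 Convergence Analysis

Let $G$ be a standard Gaussian variable independent of $\xi$. Define a level $t$ and a *hit rate* $p$ by
$$\mathbb P(|G|>t)=S/K,\qquad p=\mathbb P(|a\xi+G|>t).\tag{5}$$
Then $p\ge q$. Lemma B.3 shows that compressed thresholding finds on average at most $(1+\vartheta)pS$ of the $S$ generating atoms.

**Theorem 3.1.** *Let $\Psi$ be admissible and suppose that*
$$\varepsilon_*:=\frac1p\Big(\sqrt{S/K}+\sqrt{K/N}\Big)\ll1.$$
*Except with probability $K^{-1/4}$, the output of one iteration satisfies*
$$\max_k\|\hat\psi_k-\phi_k\|\lesssim\begin{cases}\varepsilon_*&\text{for signal means,}\\[2pt] \varepsilon_*+\sqrt{Sq/p}\ \le\ 2\sqrt{\varepsilon_*}&\text{for residual means.}\end{cases}$$
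*For signal means the bound holds for all of the first $L$ iterates, each computed from a new batch and a new embedding, except with probability $LK^{-1/4}$.*

No gap between the coefficients is assumed, and $p$ may be a negative power of $K$. Small $p$ is paid for in accuracy and in batch size. At the batch size $K^2\log K$ highlighted in [15], the term involving $N$ plays no role.

*Proof Sketch.* After scaling, the embedded inner product of atom $k$ behaves like $a\xi_k+G$ if $k\in J$, and like $G$ otherwise. The $S$-th largest modulus is almost never noticeably below $t$. Atom $k$ is therefore selected correctly with probability about $qp$ and wrongly with probability about $q$.

Correct selections contribute about $qp/\sqrt S$ in the direction $\phi_k$. Wrong selections are far more frequent, and their signals have norm about one. However, these signals have size about $K^{-1/2}$ along any fixed direction, so their mean has norm $\lesssim q/\sqrt K$. The ratio of the two contributions is $\sqrt q/p$. ∎

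### 3.3 A Matching Lower Bound

For even $d$, the *Dirac–DCT dictionary* consists of the standard basis together with the first $d/2$ rows of $Q$. It has $K=3d/2$, $\|\Phi\|^2=2$ and $\mu\le\sqrt{2/d}$, so it is itself an admissible input.

**Theorem 3.2.** *Let $\Phi$ be the Dirac–DCT dictionary, let $\Psi$ be any admissible input, and let $N\ge K^2$. Except with probability $K^{-1/4}$, the following hold.*

*(a) If $p\ll\sqrt{S/K}$, then $\operatorname{dist}(\hat\Psi,\Phi)\ge c$ for both updates, where $c>0$ depends only on $B$.*

*(b) If $p\ll1$ for signal means, or $Sp\ll1$ for residual means, then*
$$\operatorname{dist}(\hat\Psi,\Phi)\gtrsim\min\{1,\sqrt{S/K}/p\}.$$

Below the threshold, the algorithm thus leaves $\Phi$ even when it is started at $\Phi$ with arbitrarily many noiseless signals. Above the threshold and in the range of (b), the two theorems agree up to logarithmic factors. There a single iteration already reaches the smallest error that any iteration can have.

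*Proof Sketch.* The wrong selections do not average to zero, because their signs are computed from the uncompressed signal. Their mean acts as one step of the power method for the covariance of the signals that do not use $\phi_k$. For the Dirac–DCT dictionary this step spreads a spike onto its neighbours. ∎

## 4 Critical Embedding Dimensions

**Corollary 4.1.** *Let $\xi$ and $m^*$ be as in one row of the table in Section 1. Fix $\delta\in(0,1)$, and let $\Psi$ be admissible and $N\ge K^2$. For both updates the following hold except with probability $K^{-1/4}$.*

*(a) If $m\ge(1+\delta)m^*$, then $\operatorname{dist}(\hat\Psi,\Phi)\le K^{-c}$ for some $c=c(\delta)>0$.*

*(b) If $m\le(1-\delta)m^*$ and $\Phi$ is the Dirac–DCT dictionary, then $\operatorname{dist}(\hat\Psi,\Phi)\ge c$.*

*Proof.* The hit rate is non-decreasing in $a$. By Theorems 3.1 and 3.2, it suffices to write $p=q^{\gamma+o(1)}$ and find where $\gamma$ crosses $1/2$. This is a standard calculation for sparse normal mixtures, cf. [6].

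Put $\ell=\log(K/S)$, so that $t^2=(2+o(1))\ell$. For $u\in[0,1]$ and every integer $n\geq 1$,
$$\tfrac12\,\mathbb P(a|\xi|\ge ut)\,\mathbb P\big(|G|>(1-u)t\big)\le p\le\sum_{i=0}^n\mathbb P\big(a|\xi|\ge\tfrac in t\big)\,\mathbb P\big(|G|>(1-\tfrac{i+1}n)t\big).$$
In each case below, $\mathbb P(a|\xi|\ge ut)=q^{h(u)+o(1)}$ at the continuity points of $h$. Letting $n\to\infty$ gives $\gamma=\inf_{0\le u\le1}[h(u)+(1-u)^2]$.

- **Equal sizes, $a^2\sim\lambda\ell$.** Here $h=0$ below $\sqrt{\lambda/2}$ and $h=\infty$ above it. So $\gamma=(1-\sqrt{\lambda/2})_+^2$, which crosses $1/2$ at $\lambda=3-2\sqrt2$.
- **Gaussian, $a^2\sim\lambda$.** Here $h(u)=u^2/\lambda$. So $\gamma=1/(1+\lambda)$, which crosses $1/2$ at $\lambda=1$.
- **Laplace, $a^2\sim\lambda/\ell$.** From $\mathbb P(|\xi|>v)=e^{-\sqrt2v}$ we get $h(u)=2u/\sqrt\lambda$. So $\gamma=1-(1-1/\sqrt\lambda)_+^2$, which crosses $1/2$ at $\lambda=6+4\sqrt2$. ∎

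**Remark 4.2 (Support recovery).** For equal sizes, $\gamma>0$ whenever $\lambda<2$. Throughout the range $3-2\sqrt2<\lambda<2$, the dictionary is therefore recovered although all but a fraction $K^{-c}$ of the selected atoms are wrong. For Gaussian and Laplace coefficients this is so at every fixed $\lambda$ above the threshold. The factor $1+\mathrm{SNR}^{-1}$ shows that the noise folding [2] in the bounds of [15] is a property of the algorithm.

**Remark 4.3 (Other distributions).** Every $\xi$ of variance one has $\mathbb P(|\xi|\ge1)>0$. Its hit rate is thus at least a constant times that of $\xi=\pm1$, so the first row of the table suffices for every distribution.

If $\mathbb P(|\xi|>v)=e^{-(v/b)^\alpha}$, then $a^2\sim\lambda\ell^{1-2/\alpha}$ gives $h(u)=(u\sqrt{2/\lambda}/b)^\alpha$. The exponent $\gamma$ falls from $1$ to $0$ as $\lambda$ grows, so the critical dimension has order $S\log^{1-2/\alpha}(K/S)$. For small $\alpha$ this lies below $S$ by any prescribed power of $\log K$.

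## 5 Conclusions

The embedding dimension that IcTKM needs is the one at which compressed thresholding finds a fraction $\sqrt{S/K}$ of the support. For equally sized coefficients, the bound of [15] can be lowered to $(3-2\sqrt2)(1+\mathrm{SNR}^{-1})S\log(K/S)$ and no further. For Gaussian or Laplace coefficients, it can be lowered past the limits of compressed sensing.

The results have three limitations. First, for residual means they describe one iteration. As in [9], we do not show that the output is again well behaved, so stability over many iterations is proved only for signal means. Second, the restriction $S\le K^{1/3}$ comes from our estimates of the projection in (3) and of the embedding, and we do not know whether it is needed. Third, the lower bound concerns this algorithm on a dictionary that is not a tight frame. Whether a different update, or tightness, allows a smaller dimension is open.

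## Appendix A: Proofs of Theorems 3.1 and 3.2

We fix an embedding satisfying Lemma B.2. Write $\mathbb P_J$ and $\mathbb E_J$ for conditioning on the support, and set
$$x_k=\frac{\xi_k1_{k\in J}}{\sqrt S},\qquad z_k=z-x_k\phi_k,\qquad \sigma_k=\operatorname{sign}\langle\psi_k,z\rangle,\qquad s_k=\sqrt{\tfrac m{1+\nu}}\,\langle\Gamma\psi_k,\Gamma z\rangle.$$
The set $I$ indexes the $S$ largest $|s_k|$. Let $p_k=p$ if $k\in J$ and $p_k=q$ otherwise. Let $D_k=P(\Psi_I)-P(\psi_k)$ for residual means and $D_k=0$ for signal means. Then
$$R_k=w\,\sigma_k1_{k\in I}\,(x_k\phi_k+z_k-D_kz).\tag{6}$$

All variables that we integrate have second moments $K^{O(1)}$, and all our bounds are at least $K^{-O(1)}$. By Cauchy–Schwarz, events of probability $K^{-\omega(1)}$ can therefore be dropped from expectations. We do so without comment.

**Proof of Theorem 3.1.** By (6) and Lemma B.4(a,b), we have $\mathbb ER_k=\lambda_k\phi_k+e_k$ with
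$$\lambda_k=\mathbb E[w\,1_{k\in I}\,\sigma_kx_k],\qquad \|e_k\|\lesssim q/\sqrt K+q\sqrt{qp}.$$
The last term is absent for signal means.

We next bound $\lambda_k$ from below. Since $\langle\psi_k,\phi_k\rangle\ge1/2$, the equality $\sigma_kx_k=|x_k|$ can fail only if $|\langle\psi_k,z_k\rangle|\ge|x_k|/2$. Hence we always have
$$\sigma_kx_k\ge|x_k|-4|\langle\psi_k,z_k\rangle|.$$
By Lemma B.3(d), the first term contributes at least $cqp/\sqrt S$ to $\lambda_k$. By Lemma B.4(a), the second contributes $\lesssim q/\sqrt K$ in modulus. The ratio of these bounds is $\lesssim\sqrt q/p\ll1$, so $\lambda_k\ge cqp/\sqrt S$ with a smaller $c$.

The hypothesis implies $N\ge K$. By Lemma B.4(c), w.o.p. and for all $k$,
$$\Big\|\frac{\bar\psi_k}{\lambda_k}-\phi_k\Big\|\lesssim\frac{\sqrt S}{qp}\Big(\frac q{\sqrt K}+\sqrt{\frac qN}+q\sqrt{qp}\Big)=\varepsilon_*+\sqrt{Sq/p}.$$
Again the last term is absent for signal means. Normalising at most doubles the distance to $\phi_k$. Since $S\sqrt q\le1$, we also have $Sq/p\le\sqrt q/p\le\varepsilon_*$.

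For signal means, let $\varepsilon$ be the larger of the initial error and $\sqrt{\varepsilon_*}$. The estimate is uniform over inputs within the negligible distance $\varepsilon$, and the output is again within that distance. A union bound over the iterations finishes the proof. ∎

For the lower bound we compute the mean update. Define
$$\Sigma_k=\sum_{j\ne k}\phi_j\phi_j^*+K\rho^2\,\mathbb I,$$
and note that $\|\Sigma_k\|\le B+B^2$.

**Lemma A.1.** *Assume $\mu\lesssim K^{-1/2}$. Assume also $p\ll1$ for signal means, or $Sp\ll1$ for residual means. For all but a negligible fraction of the indices $k$, the following holds. If $\langle\phi_k,\Sigma_k\phi_k\rangle\ge c$, then for every $l\ne k$*
$$\mathbb E\langle\phi_l,R_k\rangle=\kappa_k\big(\langle\phi_l,\Sigma_k\phi_k\rangle+\vartheta\big),\qquad \kappa_k=\frac{w_0\,q}{\sqrt K}\sqrt{\frac2{\pi\langle\phi_k,\Sigma_k\phi_k\rangle}}.$$
*For $l=k$ the same holds up to an additional term of modulus $\lesssim qp/\sqrt S$.*

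*Proof.* **Step 1: a fixed level.** Let $A_k=\{|s_k|\ge t-\vartheta_0\}$, with $\vartheta_0$ from Lemma B.3(b). W.o.p., $k\in I$ implies $A_k$. By (11) below,
$$\mathbb P(A_k)\le(1+\vartheta)\,\mathbb Ep_k\le(1+\vartheta)q.$$
On the other hand $\sum_k\mathbb P(k\in I)=Kq$. Hence $\sum_k\mathbb P(A_k,\,k\notin I)\le\vartheta Kq$. By Markov's inequality, for all but a negligible fraction of the indices, the events $A_k$ and $\{k\in I\}$ differ with probability $\ll q$. Fix such a $k$ and any $l$.

**Step 2: small terms.** We may discard terms that are $\ll q/\sqrt K$. By Lemma B.4(b), the term with $D_k$ is $\lesssim(q/\sqrt K)\sqrt{Sp}$, so it can be discarded.

For every $J$, Lemma B.1(a) and the coherence bound give w.o.p.
$$|\langle\phi_l,z\rangle|\lesssim K^{-1/2}+S^{-1/2}1_{l\in J}.$$
For $l\ne k$, Lemma B.3(c) and (12) now show that the supports meeting $\{k,l\}$ contribute
$$\lesssim\frac{qp}{\sqrt K}+\frac{q^2}{\sqrt S}=\frac q{\sqrt K}\,(p+\sqrt q).$$
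For $l=k$ they contribute $\lesssim qp/\sqrt S$, which is the additional term.

On the other supports, $|\langle\phi_l,z\rangle|\lesssim K^{-1/2}$ w.o.p. There we may replace $w$ by $w_0$, and by Step 1 we may replace $1_{k\in I}$ by $1_{A_k}$. Since $\mathbb P_J(A_k)\le2q$ for regular $J\not\ni k$, we may also discard any family of these supports that has negligible probability. With
$$U=\sqrt K\langle\phi_k,z\rangle,\qquad V=\sqrt K\langle\phi_l,z\rangle,$$
it remains to compute $\mathbb E_J[1_{A_k}\sigma_kV]$ for typical regular $J$ avoiding $k$ and $l$.

**Step 3: Gaussian approximation.** Let $\varepsilon=\|\psi_k-\phi_k\|$. The conditional variance of $\sqrt K\langle\psi_k-\phi_k,z\rangle$ has mean $O(\varepsilon^2)$ over $J$. It is thus at most $\varepsilon$ outside a family of supports of probability $O(\varepsilon)$. Outside that family, $\sigma_k=\operatorname{sign}(U+\vartheta)$ w.o.p.

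Consider the coefficients of the $\xi_j$, $j\notin\{k,l\}$, in $U$ and $V$. They are $\lesssim S^{-1/2}$, and their squares sum to $O(1/q)$. Those in $s_k$ are negligible and satisfy the same bound on their squares, by the proof of Lemma B.3. We may therefore apply Lemma B.1(c), with the entries $k$ and $l$ set to zero. Write
$$\Sigma=\sum_{j\notin\{k,l\}}\phi_j\phi_j^*+K\rho^2\,\mathbb I.$$
W.o.p. over $J$, the conditional covariances are as follows, up to negligible errors.

- The variance of $s_k$ is $1$.
- The pair $(U,V)$ has covariance matrix $(\langle\phi_i,\Sigma\phi_j\rangle)_{i,j=k,l}$. Since $\mu\ll1$, its entries in the row $i=k$ are $\langle\phi_k,\Sigma_k\phi_j\rangle+\vartheta$.
- The covariances of $s_k$ with $U$ and $V$ are $\sqrt{m/((1+\nu)K)}\,\langle\Gamma\psi_k,\Gamma\Sigma\phi_j\rangle$ for $j=k,l$.

The vector $\Sigma\phi_j$ is a combination of $\Phi\Phi^*\phi_j$, $\phi_k$ and $\phi_l$ with bounded coefficients. By Lemma B.2(a), the last two covariances are therefore $O(\sqrt{m/K})$, which is negligible. Lemma B.1(b) now couples $(s_k,U,V)$, with negligible error w.o.p., to a centred Gaussian vector $(G,U',V')$ in which $G$ is standard and independent of $(U',V')$.

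**Step 4: the mean.** Outside an event of probability $K^{-\omega(1)}$, we have $1_{A_k}\sigma_k=1_{|G|>t}\operatorname{sign}U'$ unless one of the following occurs:

- $\big||G|-t\big|\le\vartheta$;
- $|G|>t$ and $|U'|\le\vartheta$.

Both have probability $\ll q$, by (9) and because $\operatorname{Var}U'\ge c/2$. As $|V'|\lesssim1$ w.o.p., we obtain
$$\mathbb E_J[1_{A_k}\sigma_kV]=q\,\big(\mathbb E[V'\operatorname{sign}U']+\vartheta\big)=q\Big(\sqrt{\tfrac2\pi}\,\frac{\operatorname{Cov}(U',V')}{\sqrt{\operatorname{Var}U'}}+\vartheta\Big).$$
Multiplying by $w_0/\sqrt K$ gives the claim. ∎

**Proof of Theorem 3.2.** Since $S\sqrt q\le1$, the hypothesis of (a) implies those of (b). So Lemma A.1 applies in both parts.

Let $H$ be the projection onto the $d/2$ cosine atoms. For $0\le n\le d-2$,
$$H_{n,n+1}=\frac1d+\frac1d\sum_{i=1}^{d/2-1}\Big[\cos\frac{\pi i}d+\cos\frac{2\pi i(n+1)}d\Big]=\frac1\pi+O(1/d).$$
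Indeed, the first cosines form a Riemann sum, and the second sum to $0$ or $-1$. Moreover, $H_{nn}=\sum_jH_{nj}^2\ge1/11$.

Let $\phi_k$ be the $n$-th standard basis vector, with $1\le n\le d-2$. Then $\langle\phi_k,\Sigma_k\phi_k\rangle\ge1/11$. For its two neighbours $\phi_l$ we have $\langle\phi_l,\Sigma_k\phi_k\rangle=1/\pi+O(1/d)$. These atoms make up almost two thirds of the dictionary, so Lemma A.1 holds for one of them. Fix this $k$.

By Lemma B.4(c) and $N\ge K^2$, the sampling error is w.o.p. $\lesssim\sqrt q/K\ll q/\sqrt K$. The numbers $X_j=\langle\phi_j,\bar\psi_k\rangle/\kappa_k$ therefore satisfy
$$X_l\ge\tfrac14\ \text{ for both neighbours},\qquad \max_j|X_j|\le C+(p/\sqrt q)\log^{C'}K,\tag{7}$$
where $C$ depends only on $B$.

Suppose that $\delta=\operatorname{dist}(\hat\Psi,\Phi)<1/2$. Each generating atom lies within $\delta$ of an output atom, up to sign. By incoherence, different generating atoms need different output atoms. Both dictionaries have $K$ atoms, so $\hat\psi_k$ lies within $\delta$ of some $\pm\phi_j$.

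Choose a neighbour $l\ne j$. Then $|\langle\phi_j,\hat\psi_k\rangle|\ge1/2$ and $|\langle\phi_l,\hat\psi_k\rangle|\le\delta+\mu$. Hence
$$2(\delta+\mu)\ge X_l/|X_j|.$$
Since $\mu\ll\sqrt q$, both claims follow from (7). ∎

## Appendix B: Technicalities

For fixed $J$, let $\zeta$ be the vector of the $S+d$ independent variables $\xi_j$, $j\in J$, and $g_i$.

**Lemma B.1 (Standard tools).**

*(a) If $F$ is convex and $\Lambda$-Lipschitz, there is a number $M$ with $|F(\zeta)-M|\lesssim\Lambda$ w.o.p. In particular, $|\langle b,\zeta\rangle|\lesssim\|b\|$ w.o.p.*

*(b) Consider at most three linear forms in $\zeta$ whose coefficients on the $\xi_j$ are negligible. Suppose their covariance matrix differs negligibly from a bounded positive semidefinite matrix $W$. Then they can be coupled to an $N(0,W)$ vector with negligible error w.o.p.*

*(c) Let $u,v\in\mathbb R^K$ have negligible entries and $\|u\|^2,\|v\|^2=O(1/q)$. Then w.o.p. over $J$, we have $\sum_{j\in J}u_jv_j=q\langle u,v\rangle+\vartheta$.*

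*Proof.* Condition every entry of $\zeta$ to have modulus at most $\tau=\log^CK$. For large $C$, this changes the law in total variation, and the variances, by $K^{-\omega(1)}$. It preserves independence and symmetry.

(a) Talagrand's inequality [16] states that, for independent entries bounded by $\tau$, the function $F$ deviates from its median by more than $u\tau\Lambda$ with probability at most $4e^{-u^2/16}$. Take $u=\log K$. A linear form has median zero.

(b) We use Zaitsev's theorem [17] in the form given in [4, (1.1)]. Consider a sum of independent centred vectors in $\mathbb R^n$, each of norm at most $b$. For any $\delta>0$, it can be coupled to a Gaussian vector of the same covariance so that their distance exceeds $\delta$ with probability at most $C_1n^2\exp(-C_2\delta/(n^2b))$.

Apply this to the part depending on the $\xi_j$. Here $b$ is negligible, and we take $\delta=b\log^2K$. Then add the unconditioned part depending on $g$, which is already Gaussian. Finally adjust the covariance, using $\|W^{1/2}-W'^{1/2}\|\le\|W-W'\|^{1/2}$.

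(c) Bernstein's inequality remains valid for sampling without replacement [8, Theorem 4]. The terms are bounded by a negligible $b$. The variance parameter is at most $q\sum_ju_j^2v_j^2\le bq\|u\|\|v\|=O(b)$. So the deviation is $\lesssim\sqrt b$ w.o.p. ∎

**Lemma B.2 (The embedding).** *We have $\Gamma\Gamma^*=(d/m)\mathbb I$. Except with probability $\frac12K^{-1/4}$, the following hold.*

*(a) $\langle\Gamma u,\Gamma v\rangle=\langle u,v\rangle+\vartheta$ for all $u,v$ among the vectors $\phi_j$, $\psi_j$ and $\Phi\Phi^*\phi_j$.*

*(b) $\|\frac mK\Gamma\Phi\Phi^*\Gamma^*-\mathbb I\|\le K^{-1/30}$.*

*Proof.* The first claim holds because the rows of $Q$ are orthonormal.

Part (a) is the argument of Ailon and Chazelle [1]. By Hoeffding's inequality, w.o.p. all entries of $Q\Pi u$ and $Q\Pi v$ are $\lesssim d^{-1/2}$. Then $\langle\Gamma u,\Gamma v\rangle$ is the average of $m$ numbers of modulus $\lesssim1$, sampled without replacement from a population with mean $\langle u,v\rangle$. W.o.p. it deviates from that mean by $\lesssim m^{-1/2}$, again by [8].

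For (b), put $A=\Phi\Phi^*$, so that $\operatorname{tr}A=K$ and $\|A\|_F^2\le BK$. The matrix $\frac mK\Gamma A\Gamma^*$ is the principal submatrix of $Z=\frac dKQ\Pi A\Pi Q^*$ indexed by $\Omega$. Each off-diagonal entry is kept with probability at most $m^2/d^2$, and $\|Z\|_F^2\le Bd^2/K$. These entries therefore contribute at most $Bm^2/K$ to the expected squared Frobenius norm.

On the diagonal,
$$Z_{ii}-1=\frac dK\sum_{n\ne n'}Q_{in}Q_{in'}\Pi_{nn}\Pi_{n'n'}A_{nn'}+\frac1K\sum_n(dQ_{in}^2-1)A_{nn}.$$
The first term is centred with variance at most $8B/K$. In the second, $dQ_{in}^2-1$ equals $\cos(2\pi i(n+\frac12)/d)$ for $i\ge1$ and vanishes for $i=0$. By Parseval's identity, the mean square of this term over $i$ is at most $K^{-2}\sum_nA_{nn}^2\le B/K$.

Altogether,
$$\mathbb E\big\|\tfrac mK\Gamma A\Gamma^*-\mathbb I\big\|_F^2\le10Bm^2/K\lesssim K^{-1/3}.$$
Markov's inequality bounds the failure probability by $\lesssim K^{-4/15}$. ∎

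We will need some facts on Gaussian tails. The hazard rate of $G$ is increasing, and at $u\ge0$ it lies between $\max\{u,1/2\}$ and $u+1$. The function $T_b(u)=\mathbb P(|b+G|>u)$ is increasing in $|b|$. For $u\geq0$ it satisfies
$$-(\log T_0)'(u)\ge\max\{u,\tfrac12\},\tag{8}$$
$$0\le-T_b'(u)\le2(u+1)\,T_b(u).\tag{9}$$
For (9), let $\varphi$ be the Gaussian density. Then $-T_b'(u)\le2\varphi(u-|b|)$ and $T_b(u)\ge\mathbb P(G>u-|b|)$, and the bound follows from the hazard rate.

By averaging, (9) also holds for
$$T(u)=\mathbb P(|a\xi+G|>u),\qquad \tilde T(u)=\mathbb E\big[|\xi|\,1_{|a\xi+G|>u}\big].$$
So a negligible shift of a level $u\lesssim1$ changes $T_0$, $T$ and $\tilde T$ only by a factor $1+\vartheta$.

**Lemma B.3 (Compressed thresholding).** *There is a family of* regular *supports, of overwhelming probability, such that the following hold conditionally on any regular $J$.*

*(a) For $k\ne l$, the pair $(s_k,s_l)$ can be coupled to $(a\xi_k1_{k\in J}+G_k,\ a\xi_l1_{l\in J}+G_l)$ with negligible error w.o.p. Here $G_k,G_l$ are standard Gaussian, and $G_k,G_l,\xi_k,\xi_l$ are independent.*

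*(b) W.o.p., every $k\in I$ has $|s_k|\ge t-\vartheta_0$, for a negligible $\vartheta_0$.*

*(c) $\mathbb P_J(k\in I)\le(1+\vartheta)p_k$, and $\mathbb P_J(k,l\in I)\le(1+\vartheta)p_kp_l$ for $k\ne l$.*

*(d) $\mathbb E_J[|\xi_k|1_{k\in I}]\ge cp$ for $k\in J$.*

*Proof.* (a) Put $M_{kj}=\langle\Gamma\psi_k,\Gamma\phi_j\rangle$. By Lemma B.2(a), $M_{kj}=\delta_{kj}+\vartheta$. Let $u^k\in\mathbb R^K$ have entries $aM_{kj}$ for $j\ne k$, and $0$ for $j=k$. These entries are negligible because $a\lesssim1$. We have
$$s_k=aM_{kk}\xi_k1_{k\in J}+\langle b_k,\zeta\rangle,\qquad \langle b_k,\zeta\rangle:=\sum_{j\in J}u^k_j\xi_j+\rho\sqrt{\tfrac m{1+\nu}}\,\langle\Gamma^*\Gamma\psi_k,g\rangle.$$
Since $a^2q=m/((1+\nu)K)\ll1$, Lemma B.2 gives
$$q\langle u^k,u^l\rangle=\tfrac1{1+\nu}\big\langle\Gamma\psi_k,\tfrac mK\Gamma\Phi\Phi^*\Gamma^*\,\Gamma\psi_l\big\rangle+\vartheta=\tfrac{\delta_{kl}}{1+\nu}+\vartheta.$$
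Since $\Gamma\Gamma^*=(d/m)\mathbb I$, the noise parts have covariance
$$\tfrac\nu{1+\nu}\langle\Gamma\psi_k,\Gamma\psi_l\rangle=\tfrac\nu{1+\nu}\delta_{kl}+\vartheta.$$
By Lemma B.1(c), w.o.p. over $J$,
$$\langle b_k,b_l\rangle=\delta_{kl}+\vartheta\quad\text{for all }k,l.\tag{10}$$
We call such supports regular.

Now delete the terms in $\xi_k$ and $\xi_l$ from $\langle b_k,\zeta\rangle$ and $\langle b_l,\zeta\rangle$. These terms are negligible w.o.p., as are the errors from replacing $M_{kk}$ and $M_{ll}$ by $1$. What remains is independent of $\xi_k$ and $\xi_l$, and Lemma B.1(b) applies to it.

(b) Let $\eta_1\ge\eta_2\ge\cdots$ be the numbers $|s_k|=|\langle b_k,\zeta\rangle|$, $k\notin J$, in decreasing order. Put $F_n=\eta_1+\dots+\eta_n$. This is the maximum of $\langle\sum\pm b_k,\zeta\rangle$ over all signed sums of $n$ distinct vectors $b_k$ with $k\notin J$. It is therefore convex in $\zeta$. By (10), its Lipschitz constant is at most $\sqrt{n+n^2\vartheta}$, which is $\ll S$ for $n\le2S$.

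By Lemma B.1(a), there are a negligible $\beta>0$ and numbers $f_n$ such that w.o.p. $|F_n-f_n|\le\beta^2S$ for all $n\le2S$. Put $h=\lceil\beta S\rceil$ and $t_0=(f_{S+h}-f_S)/h$. The average $(F_{S+h}-F_S)/h$ lies between $\eta_{S+h}$ and $\eta_S$. So w.o.p.
$$\eta_{S+h}\le t_1:=t_0+2\beta,\qquad \eta_S\ge t_1-4\beta.$$

The first inequality shows that $t_1\ge0$ and that
$$\sum_{k\notin J}\mathbb P_J(|s_k|>t_1)\le S+h+1=(1+\vartheta)S.$$
If $t_1\le t$, then (a) and (9) turn this into $T_0(t_1)\le(1+\vartheta)q=(1+\vartheta)T_0(t)$. By (8), $t-t_1$ is then negligible. In either case $\eta_S\ge t-\vartheta$ w.o.p. Every $k\in I$ has $|s_k|\ge\eta_S$, which proves (b).

(c) By (a) and (9), for $k\ne l$,
$$\mathbb P_J(|s_k|\ge t-\vartheta_0)\le(1+\vartheta)p_k,\qquad \mathbb P_J(|s_k|,|s_l|\ge t-\vartheta_0)\le(1+\vartheta)p_kp_l.\tag{11}$$
Now use (b).

(d) Let $t'$ be the smallest number that is at least $t+2/t$ and satisfies $T(t')\le1/2$. Then $t'\lesssim1$, since $T(u)\le(1+a^2)/u^2$. By (8) and (9),
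$$T_0(t')\le e^{-2}q,\qquad T(t')\ge e^{-5}p.$$
If $|s_k|>t'$ and $k\notin I$, then $S$ other indices $l$ also have $|s_l|>t'$. Hence
$$1_{k\in I}\ge1_{|s_k|>t'}\Big(1-\frac1S\sum_{l\ne k}1_{|s_l|>t'}\Big).$$
Multiply by $|\xi_k|$, take expectations and use (a) and (9). This gives
$$\mathbb E_J[|\xi_k|1_{k\in I}]\ge\tilde T(t')\Big(1-\tfrac KST_0(t')-T(t')-\vartheta\Big)\ge\tfrac13\tilde T(t').$$
Finally, $|\xi|$ and $T_{a\xi}(t')$ are both increasing in $|\xi|$. Chebyshev's association inequality therefore gives $\tilde T(t')\ge\mathbb E|\xi|\cdot T(t')\ge cp$. ∎

We have $p_k\le q+p1_{k\in J}$, and any $n$ given indices all lie in $J$ with probability at most $q^n$. For distinct $j,k,l$ it follows that
$$\begin{gathered}\mathbb Ep_k\le q(1+p),\qquad \mathbb E[p_k1_{k\in J}]=qp,\qquad \mathbb E[p_k1_{j\in J}]\le2q^2,\\ \mathbb E[p_kp_l]\le4q^2,\qquad \mathbb E[p_kp_l1_{k\in J}]\le2q^2p,\qquad \mathbb E[p_kp_l1_{j\in J}]\le4q^3.\end{gathered}\tag{12}$$

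**Lemma B.4 (Error terms).** *For every $k$ and every unit vector $v$, the following hold.*

*(a) $\mathbb E[1_{k\in I}|\langle v,z_k\rangle|]\lesssim q/\sqrt K$.*

*(b) For residual means, $\mathbb E[1_{k\in I}|\langle v,D_kz\rangle|]\lesssim q\sqrt{qp}$.*

*(c) If $N\ge K$, then w.o.p. $\|\bar\psi_k-\mathbb ER_k\|\lesssim\sqrt{q/N}+K^{-\omega(1)}$.*

*Proof.* (a) Given $J$, Lemma B.1(a) shows that w.o.p.
$$\langle v,z_k\rangle^2\lesssim\rho^2+\frac1S\sum_{j\in J\setminus\{k\}}\langle v,\phi_j\rangle^2.\tag{13}$$
Since this holds w.o.p., it survives restriction to the rare event $k\in I$. Lemma B.3(c) and (12) give
$$\mathbb E[1_{k\in I}\langle v,z_k\rangle^2]\lesssim q\rho^2+q^2B/S\lesssim q/K.$$
Apply Cauchy–Schwarz, using $\mathbb P(k\in I)\le3q$.

(b) Put $v'=v-P(\psi_k)v$. On the event $k\in I$ we have $D_kv=P(\Psi_I)v'$. By (4),
$$|\langle v,D_kz\rangle|\le2\,\|\Psi_I^*v'\|\,\|\Psi_I^*z\|.$$
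For the first factor, $\langle\psi_k,v'\rangle=0$ gives
$$\mathbb E\big[1_{k\in I}\|\Psi_I^*v'\|^2\big]=\sum_{l\ne k}\langle\psi_l,v'\rangle^2\,\mathbb P(k,l\in I)\le5Bq^2.$$
For the second factor, use the analogue of (13) for $\langle\psi_l,z\rangle$, in which the sum runs over all of $J$. For $l\ne k$, separate the terms $j\in\{k,l\}$ and apply Lemma B.3(c) and (12). This gives
$$\mathbb E[1_{k,l\in I}\langle\psi_l,z\rangle^2]\lesssim q^2\rho^2+q^3B/S+q^2p/S\lesssim qp/K.$$
For $l=k$, the same argument gives the bound $q/K+qp/S\lesssim qp$. Summing over $l$ yields $\mathbb E[1_{k\in I}\|\Psi_I^*z\|^2]\lesssim qp$. Cauchy–Schwarz finishes the proof.

(c) On the event $k\in I$, the matrix $\mathbb I-D_k$ is an orthogonal projection. Hence
$$\|R_k\|\le1_{k\in I}\|y\|\le1_{k\in I}\big(1+\sqrt B\max_{j\in J}|\xi_j|\big).$$
Split $R_k$ according to whether $\max_{j\in J}|\xi_j|\le\log^CK$. For large $C$, the part where this fails has expected norm $K^{-\omega(1)}$. By Markov's inequality, its empirical mean is $K^{-\omega(1)}$ w.o.p., whatever $N$ is.

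The other part has norm $\lesssim1$ and second moment $\lesssim q$. Bernstein's inequality in Hilbert space [10] states that the mean of $N$ i.i.d. centred vectors, with norm at most $b$ and second moment at most $\sigma^2$, exceeds $u$ in norm with probability at most $2\exp(-Nu^2/(2\sigma^2+2bu/3))$. The deviation is therefore w.o.p. $\lesssim\sqrt{q/N}+1/N\lesssim\sqrt{q/N}$. ∎
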